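# A Three-Point Proximal Point Algorithm and the Exact Rates of Multipoint Schemes for Barycenters in CAT(0) Spaces

Claude

*Autonomous unpublished manuscript*

In this paper, a modified proximal point algorithm that uses only resolvents and barycenters of at most three points is introduced in complete CAT(0) spaces. Its errors are square summable for every finite sum of convex functions in which one term is proper, lower semicontinuous, and strongly convex and the others are Lipschitz on bounded sets. We then determine the possible rates when the barycenter of $m$ points is approximated, starting from those points, by convex combinations of at most $k$ points at a time, where $3\le k<m$. A positive nonincreasing sequence bounds the errors of all such schemes from below on some instance if and only if it is square summable. Up to absolute constants, the largest possible sum of the squared optimal errors, counted in parallel rounds, is $1/k-1/m$ times the variance. The lower bounds do not cover methods that extend geodesics. A numerical example in closed form is included.

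## 1. Introduction

Many optimization problems are solved by treating one part of the objective at a time and merging the partial answers. In a linear space, merging is done by averaging and causes no difficulty. In a curved space, averaging is itself an optimization problem, and it can limit the speed of the whole method.

A geodesic metric space $(X,d)$ is a CAT(0) space if its geodesic triangles are no thicker than their Euclidean comparison triangles. For a proper convex lower semicontinuous function $f$ on a complete CAT(0) space and $\lambda>0$, we write the resolvent as
$$
J^f_\lambda(x)=\operatorname*{argmin}_{y\in X}\Big[f(y)+\frac1\lambda d^2(y,x)\Big]. \tag{1}
$$
This is $J_{\lambda/2}$ in the notation of [1].

In 2013, Bačák [2] proved the $\Delta$-convergence of the proximal point algorithm in this setting. Many modifications followed, in which resolvents are combined with Mann or Ishikawa steps; see, for example, [3]. In 2021, Weng, Wu, and Chao [1] studied the scheme
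$$
w_n=J^f_{\lambda_n}x_n,\qquad x_{n+1}=\alpha_nx_n\oplus\beta_np_n\oplus\gamma_nTp_n,\qquad p_n\in Sw_n, \tag{2}
$$
where $T$ and $S$ are single-valued and multivalued nonexpansive mappings. They single out the convex combination of three points as its distinctive feature.

Such a combination has several inequivalent meanings in a CAT(0) space. None of them satisfies, in general, the Hilbert space inequality used in [1, (28)]:
$$
d^2\Big(\bigoplus_i\alpha_ia_i,p\Big)\le\sum_i\alpha_id^2(a_i,p)-\sum_{i<j}\alpha_i\alpha_jd^2(a_i,a_j).
$$
Indeed, the right side equals $-1/3$ for equal weights, the three tips of a tripod with unit legs, and its center $p$. This leads to the following question.

**Question.** How fast can a proximal point algorithm be if it may combine three points at a time, and how much is gained by combining more?

The natural test is the minimization of $f_1+\dots+f_m$ by the resolvents of the separate terms. The basic case is $f_i=d^2(\cdot,x_i)$, where the minimizer $b$ is the barycenter of the points $x_i$. Sturm [4] proved that his random inductive mean has mean squared error at most $\sigma^2/n$, where $\sigma^2$ is the variance. Lim and Pálfia [5] obtained the order $1/n$ deterministically. Bačák [6] and Ohta and Pálfia [7] developed splitting proximal point algorithms for general sums. Recent work treats empirical barycenters [8, 9] and incremental subgradient methods [10]. To our knowledge, $O(1/n)$ is the best general guarantee for the squared error of a splitting method in CAT(0) spaces.

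In Hilbert space, Douglas–Rachford splitting has square summable errors under strong convexity [11], but it needs reflections. Criscitiello and Kim [12] recover Euclidean rates for sums of horospherically convex functions on Hadamard manifolds, assuming that the required barycenters are available. The lower bounds of [13] concern unknown objective functions. It is also known that convex hulls of three points need not be closed [14] or even totally bounded [15].

With these works as a starting point, we prove the following results. Put $\gamma=1/k-1/m$.

- An algorithm built from resolvents and barycenters of at most three points has square summable errors, provided that one term is strongly convex and the others are convex and Lipschitz on bounded sets (Theorem 1).
- For the barycenter of $m$ points and $3\le k<m$, the best errors after $1,2,3,\dots$ rounds of $k$-point barycenters have squares summing to at most $C\gamma\sigma^2$, with $C$ absolute (Theorem 2).
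- Conversely, for $2\le k<m$, every positive nonincreasing sequence whose squares sum to at most $2^{-13}\gamma$ is a lower bound on one instance with $\sigma\le1$. This holds even if each round supplies the entire closed convex hull of every $k$ points found so far (Theorem 4).

Thus three points already attain the optimal class of rates for barycenters, and any larger $k<m$ changes only the constant.

Several ingredients come from earlier work. Coupling copies of the unknown by a quadratic penalty is familiar from decentralized optimization [16] and from backward–backward splitting [17]. Lemma 6 is the stability argument of Bousquet and Elisseeff [18], which was applied to barycenters in [8, 19]. The main new steps are the telescoping inequality in Lemma 8(iii), its use on a randomly labeled expander, and the space constructed in Theorem 3.

## 2. Preliminaries

Throughout, $X$ is a complete CAT(0) space, and $\overline{\operatorname{co}}$ denotes the closed convex hull.

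**Definition 1.** A proper lower semicontinuous function $f:X\to(-\infty,\infty]$ is *strongly convex* if
$$
f((1-t)x\oplus ty)\le(1-t)f(x)+tf(y)-t(1-t)d^2(x,y)
$$
for all $x,y\in X$ and $t\in(0,1)$. Any other positive modulus reduces to this one by scaling the objective.

The functions $d^2(\cdot,a)$ and their convex combinations are strongly convex.

**Lemma 1** (see [4, 20]). *For all $x,x',y,y',b\in X$,*
$$
d\big(\tfrac12x\oplus\tfrac12b,\tfrac12y\oplus\tfrac12b\big)\le\tfrac12d(x,y), \tag{3}
$$
$$
d^2(y,x')+d^2(y',x)-d^2(y,x)-d^2(y',x')\le2d(x,x')d(y,y'). \tag{4}
$$

**Lemma 2** (see [20]). *A proper convex lower semicontinuous function with a nonempty bounded sublevel set attains its minimum. A strongly convex function $f$ has a unique minimizer $a$, and $f(y)\ge f(a)+d^2(y,a)$ for all $y$.*

**Definition 2.** The *barycenter* of $a_1,\dots,a_l$, with weights $\mu_i\ge0$ summing to one, is the minimizer of $\sum_i\mu_id^2(\cdot,a_i)$. For equal weights, it is denoted by $\operatorname{bar}(a_1,\dots,a_l)$.

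**Lemma 3** (see [4, 20]). *A barycenter lies in the closed convex hull of its points. The barycenters of $(a_i)$ and $(a_i')$ with the same weights are at distance at most $\sum_i\mu_id(a_i,a_i')$. The resolvent $J^f_\lambda$ is nonexpansive, and it is $(1+\lambda)^{-1}$-Lipschitz if $f$ is strongly convex.*

The last assertion follows by applying Lemma 2 to the two rescaled problems (1), adding the resulting inequalities, and using (4).

**Lemma 4** (see [20, 21]). *Gluing two complete CAT(0) spaces along isometric nonempty closed convex subsets gives a complete CAT(0) space in which both are isometrically embedded and convex. The fixed point set of a nonexpansive self-mapping of $X$ is closed and convex.*

**Lemma 5** (see [22]). *There are arbitrarily large connected $3$-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt2$.*

For points $x_1,\dots,x_m\in X$, not necessarily distinct, we write
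$$
A=\{x_1,\dots,x_m\},\quad F=\frac1m\sum_{i=1}^md^2(\cdot,x_i),\quad b=\operatorname{argmin}F,\quad\sigma^2=F(b).
$$
For a nonempty set $S$ of indices, $F_S=|S|^{-1}\sum_{i\in S}d^2(\cdot,x_i)$.

**Definition 3.** For $k\ge2$ and $C\subset X$, let $B_k(C)$ be the set of all weighted barycenters of at most $k$ points of $C$. Let $H_k(C)$ be the union of the sets $\overline{\operatorname{co}}\,C'$ over all $C'\subset C$ with $|C'|\le k$. The *optimal errors after $n$ rounds* are
$$
\delta_n=\operatorname{dist}(b,B_k^n(A)),\qquad\delta_n^*=\operatorname{dist}(b,H_k^n(A)). \tag{5}
$$

Since $C\subset B_k(C)\subset H_k(C)$, both sequences are nonincreasing and $\delta_n^*\le\delta_n$.

The point $J_\lambda^{F_S}(y)$ is the barycenter of $y$, with weight $1-\eta$, and of the points $x_i$, $i\in S$, with weights $\eta/|S|$, where $\eta=\lambda/(1+\lambda)$. Consider an algorithm that starts in $A$ and uses these resolvents with $|S|<k$, together with convex combinations of at most $k$ earlier points. After $n$ rounds, all its points lie in $H_k^n(A)$. This holds for every choice of parameters, for any number of simultaneous operations, and for any notion of convex combination that stays in the closed convex hull.

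**Lemma 6.** *Let $1\le q<m$. Suppose that a point $y(S)\in X$ is assigned to every $q$-subset $S$ of $\{1,\dots,m\}$, and that*
$$
d(y(S),y(S'))\le\frac cq\,d(x_i,x_j)
$$
*whenever $S'$ is obtained by replacing $i\in S$ with $j\notin S$. Then, for uniformly random $S$,*
$$
\mathbb E\big[F(y(S))-F_S(y(S))\big]\le4c\,\sigma^2\Big(\frac1q-\frac1m\Big).
$$

*Proof.* Given $S$, choose $i\in S$ and $j\notin S$ uniformly, and put $y=y(S)$ and $y'=y(S')$. The triples $(S,i,j)$ and $(S',j,i)$ have the same law. Hence, by (4),
$$
\begin{aligned}
\mathbb E[F_{S^c}(y)-F_S(y)]&=\tfrac12\mathbb E\big[d^2(y,x_j)-d^2(y,x_i)+d^2(y',x_i)-d^2(y',x_j)\big]\\
&\le\frac cq\,\mathbb E\,d^2(x_i,x_j)\le\frac{4c\,\sigma^2}q.
\end{aligned}
$$
The last step uses $d^2(x_i,x_j)\le2d^2(x_i,b)+2d^2(x_j,b)$. Finally, $F-F_S=(1-q/m)(F_{S^c}-F_S)$. ∎

**Lemma 7.** *Let $(Z,\rho)$ be a metric space, let $b,z^0\in Z$, and let $K\ge2$ be an integer. For $j\ge0$, let $U_j:Z\to Z$ have Lipschitz constant at most $1-3/(2^{j+1}K)$ and a fixed point at distance $e_j$ from $b$. Generate $z^1,z^2,\dots$ by applying $U_j$ exactly $2^jK$ times, for $j=0,1,\dots$ in turn. Then, for every $l\ge0$,*
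$$
\sum_{0\le t<(2^{l+1}-1)K}\rho^2(z^t,b)\le K\Big(8\rho^2(z^0,b)+50\sum_{j=0}^l2^je_j^2\Big). \tag{6}
$$
*If $\sum_j2^je_j^2<\infty$, then also $t\rho^2(z^t,b)\to0$.*

*Proof.* Let $a_j$ be the distance to $b$ at the start of stage $j$. That stage multiplies the distance to the fixed point of $U_j$ by at most $\exp(-3/2)<1/4$. Thus
$$
a_{j+1}\le e_j+\tfrac14(a_j+e_j),
$$
and every iterate of the stage is within $a_j+2e_j$ of $b$.

Let $\mathbf a$ and $\mathbf e$ be the Euclidean norms of $(2^{j/2}a_j)_{j\le l}$ and $(2^{j/2}e_j)_{j\le l}$. Then
$$
\mathbf a\le a_0+\tfrac{\sqrt2}4\mathbf a+\tfrac{5\sqrt2}4\mathbf e,
$$
so $\mathbf a\le2a_0+3\mathbf e$. The left side of (6) is at most $K(\mathbf a+2\mathbf e)^2\le K(2a_0+5\mathbf e)^2$, which proves (6). If the series converges, then $2^j(a_j+2e_j)^2\to0$, and $t<2^{j+1}K$ during stage $j$. ∎

## 3. Main Results

Let $\Gamma=(V,E)$ be a finite connected graph with $N\ge1$ edges and all degrees at most three. Assign a proper convex lower semicontinuous function $f_e$ to each edge. For $\lambda\in(0,1]$, define $T_\lambda:X^E\to X^E$ by
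$$
\begin{cases}
r_e=J_\lambda^{f_e}(z_e),&e\in E,\\
p_v=\operatorname{bar}(z_e:e\ni v),&v\in V,\\
(T_\lambda z)_e=\operatorname{bar}(r_e,p_u,p_v),&e=uv\in E.
\end{cases} \tag{7}
$$
The *three-point proximal point algorithm with parameter $K$* starts from $z^0\in X^E$ and applies $T_{2^{-j}}$ exactly $2^jK$ times, for $j=0,1,\dots$ in turn.

We give $X^E$ the metric $\rho$ defined by $\rho^2(z,z')=N^{-1}\sum_ed^2(z_e,z_e')$, and we identify points of $X$ with constant tuples. Define a matrix $Q$ by
$$
Q_{ee'}=\sum_{v\in e\cap e'}\frac1{2\deg v}.
$$
It is symmetric and positive semidefinite, its entries are nonnegative, and its rows sum to one. In particular, its Euclidean operator norm is one.

The analysis uses the convex lower semicontinuous function
$$
\Phi_\lambda(z,p,r)=\frac1N\sum_{e=uv}\Big\{f_e(r_e)+\frac1\lambda\big[d^2(z_e,r_e)+d^2(z_e,p_u)+d^2(z_e,p_v)\big]\Big\} \tag{8}
$$
on $X^E\times X^V\times X^E$. We call the $3N$ pairs of points in (8) *links*. For a point $b$ at which all $f_e$ are finite, put
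$$
\Phi_0=\frac1N\sum_ef_e(b),\qquad\beta(\lambda)=\frac{\Phi_0-\inf\Phi_\lambda}\lambda. \tag{9}
$$
Since $\Phi_\lambda(b,b,b)=\Phi_0$, we have $\beta\ge0$.

**Lemma 8.** *Let $\alpha_e\in\{0,1\}$, with $f_e$ strongly convex whenever $\alpha_e=1$. Suppose that $\Phi_\lambda$ attains its minimum for every $\lambda\in(0,1]$, and let $(z,p,r)$ be a minimizer. Then the following statements hold:*

(i) *For $y,y'\in X^E$ and $D_e=d(y_e,y_e')$,*
$$
d\big((T_\lambda y)_e,(T_\lambda y')_e\big)\le\frac23(QD)_e+\frac{D_e}{3(1+\alpha_e\lambda)}.
$$

(ii) *The points $p_v$ and $r_e$ are given by (7), and $T_\lambda z=z$.*

(iii) *We have*
$$
\frac1{N\lambda}\sum_e\alpha_ed^2(r_e,b)\le2\big[\beta(\lambda/2)-\beta(\lambda)\big]. \tag{10}
$$

*Proof.* (i) By Lemma 3, the displacements of the two points $p_u,p_v$ in (7) sum to at most $2(QD)_e$. The displacement of $r_e$ is at most $D_e/(1+\alpha_e\lambda)$. Apply Lemma 3 once more.

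(ii) Each coordinate of a minimizer is optimal when the other coordinates are fixed. These conditions are exactly the three lines of (7), with $T_\lambda z=z$.

(iii) Replace every coordinate of $(z,p,r)$ by its midpoint with $b$. By (3), each squared link length is multiplied by at most $1/4$. The new value of $f_e$ is at most
$$
\tfrac12f_e(r_e)+\tfrac12f_e(b)-\tfrac14\alpha_ed^2(r_e,b).
$$
Evaluating $\Phi_{\lambda/2}$ at the new configuration gives
$$
\inf\Phi_{\lambda/2}\le\frac12\inf\Phi_\lambda+\frac12\Phi_0-\frac1{4N}\sum_e\alpha_ed^2(r_e,b).
$$
By (9), this is (10). ∎

**Theorem 1.** *Let $X$ be a complete CAT(0) space and $m\ge2$. Suppose that $f_1:X\to(-\infty,\infty]$ is strongly convex, and that $f_2,\dots,f_m:X\to\mathbb R$ are convex and Lipschitz on bounded sets. Let $b$ be the minimizer of $f_1+\dots+f_m$. Assign these functions, in order, to the edges of a path of length $m$. Then, from every starting point, the three-point proximal point algorithm with $K=9m^2$ satisfies*
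$$
\sum_{t=0}^\infty\rho^2(z^t,b)<\infty\qquad\text{and}\qquad\rho^2(z^t,b)=o(1/t).
$$

*Proof.* Take $\alpha_1=1$ and $\alpha_i=0$ for $i\ge2$. For a configuration $(z,p,r)$, let $\Lambda$ be the total length of its links. Any two of its coordinates are at distance at most $\Lambda$, and the squared link lengths sum to at least $\Lambda^2/(3m)$.

(i) First, we show that minimizers exist and are uniformly bounded. Let $L_0$ be a Lipschitz constant of $f_2,\dots,f_m$ on the unit ball about $b$. By convexity, $f_i(y)\ge f_i(b)-L_0d(y,b)$ for all $y\in X$ and $i\ge2$. Let $a$ minimize $f_1$. For $\lambda\le1$, Lemma 2 gives
$$
m\Phi_\lambda\ge f_1(a)+d^2(r_1,a)+\sum_{i\ge2}f_i(b)-mL_0\big(d(r_1,b)+\Lambda\big)+\frac{\Lambda^2}{3m}.
$$
Thus the nonempty sets $\{\Phi_\lambda\le\Phi_0\}$ are bounded uniformly in $\lambda$. By Lemma 2, minimizers exist, and all their coordinates lie in one ball. Let $L$ be a Lipschitz constant of $f_2,\dots,f_m$ on that ball.

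(ii) Next, we estimate the fixed points. At a minimizer $(z,p,r)$,
$$
\frac1m\sum_if_i(r_i)\ge\frac1m\sum_if_i(r_1)-L\Lambda\ge\Phi_0-L\Lambda.
$$
Therefore
$$
0\le\lambda\beta(\lambda)\le L\Lambda-\frac{\Lambda^2}{3m^2\lambda}.
$$
It follows that $\Lambda\le3Lm^2\lambda$ and $\beta(\lambda)\le\frac34L^2m^2$. Since $\rho(z,b)\le d(r_1,b)+\Lambda$, inequality (10) gives
$$
\frac{\rho^2(z,b)}\lambda\le4m\big[\beta(\lambda/2)-\beta(\lambda)\big]+18L^2m^4\lambda.
$$
Sum this over $\lambda=2^{-j}$. The first term telescopes and $\beta$ is bounded. Hence the mappings $T_{2^{-j}}$ have fixed points whose distances $e_j$ from $b$ satisfy $\sum_j2^je_j^2<\infty$.

(iii) Finally, we estimate the Lipschitz constant. Let $P$ be the positive semidefinite matrix on the right side of Lemma 8(i). For adjacent edges, $Q_{ee'}=1/4$. Thus, for $D\in\mathbb R^m$,
$$
\begin{aligned}
\langle D,(I-P)D\rangle&=\frac\lambda{3(1+\lambda)}D_1^2+\frac16\sum_{i<m}(D_{i+1}-D_i)^2\\
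&\ge\frac\lambda6\Big[D_1^2+\sum_{i<m}(D_{i+1}-D_i)^2\Big]\ge\frac\lambda{6m^2}\sum_iD_i^2.
\end{aligned}
$$
The last step is the Cauchy–Schwarz inequality, applied to each $D_i$. So $T_\lambda$ has Lipschitz constant at most $1-\lambda/(6m^2)$, and Lemma 7 applies with $K=9m^2$. ∎

For barycenters, a different graph gives the optimal dependence on both $k$ and $m$.

**Theorem 2.** *Let $3\le k<m$ and $\gamma=1/k-1/m$. For any $m$ points in any complete CAT(0) space, the errors (5) satisfy*
$$
\sum_{n=1}^\infty\delta_n^2\le5\cdot10^5\,\gamma\sigma^2. \tag{11}
$$

*Proof.* Put $q=k-1$ and $\gamma'=1/q-1/m$. Then
$$
\frac{\gamma'}\gamma=\frac k{k-1}\cdot\frac{m-k+1}{m-k}\le3.
$$
Fix $l\ge0$ and take a graph from Lemma 5 with $N\ge2^{l+1}$ edges. If $G$ is its vertex–edge incidence matrix, then $Q=G^{\mathsf T}G/6$, while $GG^{\mathsf T}$ is $3I$ plus the adjacency matrix. Consequently,
$$
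2(I-Q)\succeq\frac{3-2\sqrt2}3\,I\succeq\frac1{18}I\quad\text{on the vectors orthogonal to the constants.} \tag{12}
$$

Choose independent uniform $q$-subsets $S_e$ of $\{1,\dots,m\}$, and set $f_e=F_{S_e}$ and $\alpha_e=1$. In (9), use the barycenter $b$ of all $m$ points. The sublevel sets of $\Phi_\lambda$ are bounded, so it has a minimizer. By Lemma 8(i), the Lipschitz constant of $T_\lambda$ is at most
$$
\frac23+\frac1{3(1+\lambda)}\le1-\frac\lambda6.
$$
By Lemma 8(ii), the minimizer $(z,p,r)$ is therefore unique.

(i) First, we bound its distance from $b$. Put $D_e=d(z_e,b)$. Lemmas 3 and 8(ii) give
$$
D_e\le\tfrac23(QD)_e+\tfrac13d(r_e,b).
$$
Taking Euclidean norms yields $\rho(z,b)\le\rho(r,b)$. Let $e_j$ be the value of $\rho(z,b)$ for $\lambda=2^{-j}$. By (10),
$$
\sum_{j=0}^l2^je_j^2\le2\beta(2^{-l-1}). \tag{13}
$$

(ii) Next, we bound $\mathbb E\beta(\lambda)$ for $\lambda=2^{-l-1}$. Fix an edge $e$ and all the sets attached to the other edges. Replace an index $i\in S_e$ by an index $j\notin S_e$, and let $(z',p',r')$ be the new minimizer. Put
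$$
\eta=\frac\lambda{1+\lambda},\qquad\Delta=\frac{d(x_i,x_j)}q,
$$
and now let $D_{e'}=d(z_{e'},z'_{e'})$. Write $\mathbf 1_e$ for the coordinate vector of $e$. The resolvents are weighted barycenters, so Lemma 3 gives
$$
d(r_{e'},r'_{e'})\le(1-\eta)D_{e'}+\eta\Delta\,\mathbf 1_e(e'). \tag{14}
$$
The fixed point equations then give, coordinatewise,
$$
D\le PD+\frac{\eta\Delta}3\mathbf 1_e,\qquad P=\frac23Q+\frac{1-\eta}3I.
$$
The matrix $P$ has nonnegative entries and norm less than one. Iterating the inequality, we obtain
$$
D\le\eta\Delta\big(2(I-Q)+\eta I\big)^{-1}\mathbf 1_e.
$$
Decompose $\mathbf 1_e$ into its constant part, of squared norm $1/N$, and its orthogonal part. By (12), the diagonal entries of this inverse are at most $1/(N\eta)+18$. Since $1/N\le\lambda$ and $\eta\le\lambda$, inequality (14) yields
$$
d(r_e,r_e')\le\Big(\frac1N+19\eta\Big)\Delta\le20\lambda\Delta.
$$

Apply Lemma 6 to $r_e$, conditionally on the other sets. It gives
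$$
\mathbb Ef_e(r_e)\ge\mathbb EF(r_e)-80\lambda\gamma'\sigma^2\ge F(b)-80\lambda\gamma'\sigma^2.
$$
The link terms in (8) are nonnegative, and $\mathbb E\Phi_0=F(b)$. Hence
$$
\mathbb E\beta(2^{-l-1})\le80\gamma'\sigma^2. \tag{15}
$$

(iii) Finally, run the algorithm with $K=9$ from $z_e^0=\operatorname{argmin}F_{S_e}$. We have $\mathbb EF_{S_e}(z_e^0)\le\mathbb EF_{S_e}(b)=F(b)$. Lemmas 2, 3, and 6, the last with $c=1$, give
$$
\mathbb E\,d^2(z_e^0,b)\le\mathbb E\big[F(z_e^0)-F_{S_e}(z_e^0)\big]\le4\gamma'\sigma^2. \tag{16}
$$
Each resolvent in (7) is a barycenter of at most $k$ points, and $k\ge3$. One application of $T_\lambda$ therefore takes two rounds, so $z_e^t\in B_k^{2t+1}(A)$. Thus
$$
\delta_{2t+2}\le\delta_{2t+1}\le\rho(z^t,b)
$$
for every choice of the sets. Taking expectations in (6) and using (13), (15), and (16), we obtain
$$
\sum_{n=1}^{18(2^{l+1}-1)}\delta_n^2\le18\,(32+8000)\gamma'\sigma^2\le5\cdot10^5\,\gamma\sigma^2.
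$$
The numbers $\delta_n$ do not depend on the graph, so we may let $l\to\infty$. ∎

We turn to lower bounds. The space below is a narrow cone with a prism attached to each facet. Any $k$ points involve at most $k$ of the prisms, and this prevents their convex hull from moving far toward the vertex.

**Theorem 3.** *Let $2\le k<m$, $\gamma=1/k-1/m$, and $n\ge1$. There are a compact CAT(0) space and $m$ points, each within distance one of their barycenter, such that*
$$
(\delta_n^*)^2\ge\frac{\gamma}{2^{11}n}.
$$
*Moreover, $\delta_l^*>0$ for every $l$.*

*Proof.* (i) First, we choose weights. Put $M=\min\{m,2k\}$, so that $M>k$ and $M\ge3$. Divide the $m$ indices into $M$ classes whose sizes differ by at most one. Let $\mu_i$ be the size of the $i$th class divided by $m$. Then $\mu_i\le2\mu_j$ for all $i,j$, and $\mu_*:=\min_i\mu_i\ge1/(2M)$.

For $I\subset\{1,\dots,M\}$ with $|I|=k$, put $\nu_I=\sum_{j\notin I}\mu_j$. We claim that
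$$
\mu_*\nu_I\ge\gamma/16. \tag{17}
$$
If $m\le2k$, the left side equals $(m-k)/m^2\ge\gamma/2$. If $m>2k$, then $\mu_*\ge1/(4k)$ and $\nu_I\ge1/4$, which again gives (17).

In Euclidean $\mathbb R^M$, let $W=\{w:\sum_i\mu_iw_i=0\}$. Let $u_i$ be the orthogonal projection of the $i$th coordinate vector onto $W$, so that
$$
(u_i)_i=|u_i|^2=1-\frac{\mu_i^2}{|\mu|^2},\qquad(u_i)_j=-\frac{\mu_i\mu_j}{|\mu|^2}\quad(j\ne i).
$$
Since $|\mu|^2\ge\frac32\mu_i^2$, we have
$$
\tfrac13\le|u_i|^2\le1,\qquad\sum_i\mu_iu_i=0,\qquad\langle u_i,w\rangle=w_i\quad(w\in W). \tag{18}
$$

(ii) Next, we construct the space. Let $\varepsilon=\sqrt{\gamma/(128n)}$, and define closed convex cones
$$
Y=\{(w,s)\in W\times\mathbb R:w_i\le\varepsilon s\text{ for all }i\},\qquad Y_i=\{(w,s)\in Y:w_i=\varepsilon s\}.
$$
Averaging the defining inequalities with weights $\mu_i$ shows that $s\ge0$ on $Y$. Moreover,
$$
\mu_*\sum_i|w_i|\le\sum_i\mu_i|w_i|=2\sum_i\mu_i\max\{w_i,0\}\le2\varepsilon s. \tag{19}
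$$

For each $i$, attach the Euclidean product $Z_i=Y_i\times[0,\infty)$ to $Y$, identifying $(y,0)$ with $y$. By Lemma 4, the resulting space $X$ is a complete CAT(0) space. Its closed balls are compact. Every geodesic splits into at most three segments, each lying in one piece. Hence a mapping on $X$ that is nonexpansive on each piece is nonexpansive.

Let $\pi:X\to Y$ be the identity on $Y$ and send $(y,t)\in Z_i$ to $y$. Define the *height* of $x\in X$ as the last coordinate of $\pi(x)$. The height is a $1$-Lipschitz function that vanishes at the vertex $0$.

(iii) We now choose the data. Put $\omega_i=\sqrt{|u_i|^2+\varepsilon^2}$ and
$$
c_i=\frac{(\varepsilon^2u_i,\ \varepsilon|u_i|^2)}{\omega_i^2},\qquad a_i=\Big(c_i,\frac{|u_i|^2}{\omega_i}\Big).
$$
The formulas for the coordinates of $u_i$ show that $c_i\in Y_i$, so $a_i\in Z_i$. Since $\varepsilon^2\le1/3\le|u_i|^2$, the height of $a_i$ is at least $\varepsilon/2$. Let every data point in the $i$th class equal $a_i$.

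The unit vector $\xi_i=(u_i,-\varepsilon)/\omega_i$ is orthogonal to $Y_i$. Define $\Psi:X\to W\times\mathbb R$ to be the inclusion on $Y$, and put $\Psi(y,t)=y+t\xi_i$ on $Z_i$. This mapping is isometric on each piece and therefore nonexpansive. Direct substitution gives $\Psi(a_i)=(u_i,0)$. As $0$ and $a_i$ both lie in $Z_i$, we have $d(0,a_i)=|u_i|\le1$. By (18), every $x\in X$ satisfies
$$
F(x)\ge\sum_i\mu_i|\Psi(x)-(u_i,0)|^2\ge\sum_i\mu_i|u_i|^2=F(0).
$$
Thus the barycenter is $b=0$.

(iv) We next construct convex sets that avoid $b$. For $|I|=k$, let $v_I\in W$ have coordinates $1$ on $I$ and $1-1/\nu_I$ off $I$. Then
$$
g_I=(\varepsilon v_I,1)\in\bigcap_{i\in I}Y_i.
$$
All coordinates of $v_I$ have absolute value at most $1/\nu_I$. By (17) and (19), every $y=(w,s)\in Y$ satisfies
$$
|\langle g_I,y\rangle-s|\le\frac{2\varepsilon^2s}{\mu_*\nu_I}\le\theta s,\qquad\theta:=\frac{32\varepsilon^2}\gamma=\frac1{4n}. \tag{20}
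$$
For $h>0$, put
$$
C_I(h)=\Big\{x\in Y\cup\bigcup_{i\in I}Z_i:\langle g_I,\pi(x)\rangle\ge h\Big\}.
$$

Let $R$ be the Euclidean projection onto the half-space $\{y:\langle g_I,y\rangle\ge h\}$. It adds a nonnegative multiple of $g_I$ to each point. It therefore maps $Y$ into $Y$, and $Y_i$ into $Y_i$ for $i\in I$. Extend $R|_Y$ to $X$ by sending $(y,t)\in Z_i$ to $(Ry,t)\in Z_i$ when $i\in I$, and to $Ry\in Y$ when $i\notin I$.

These definitions agree where the pieces meet, and they are nonexpansive on each piece. The fixed point set of the extension is $C_I(h)$. By Lemma 4, $C_I(h)$ is closed and convex.

(v) Finally, take at most $k$ points of height at least $h>0$. They lie in $Y\cup\bigcup_{i\in I}Z_i$ for some $I$ with $|I|=k$. By (20), they belong to $C_I((1-\theta)h)$, and so does their closed convex hull. Using (20) again, every point of that hull has height at least
$$
\frac{1-\theta}{1+\theta}\,h\ge(1-2\theta)h.
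$$
Induction on the number of rounds gives
$$
\delta_l^*\ge\frac\varepsilon2\Big(1-\frac1{2n}\Big)^l>0\qquad(l\ge0).
$$
In particular, $\delta_n^*\ge\varepsilon/4$, which is the stated bound. To obtain a compact space, replace $X$ by its closed unit ball about $0$. This ball is convex and contains the data. ∎

**Theorem 4.** *Let $2\le k<m$ and $\gamma=1/k-1/m$. Suppose that $\{\varepsilon_n\}$ is positive and nonincreasing, with $\sum_{n\ge1}\varepsilon_n^2\le2^{-13}\gamma$. Then there are a compact CAT(0) space and $m$ points with $\sigma\le1$ such that*
$$
\delta_n^*\ge\varepsilon_n\q\quad\text{for all }n\ge1.
$$

*Proof.* For $j\ge0$, take the space $(X_j,d_j)$ constructed in Theorem 3 for $n=2^{j+1}$, with data $x_1^j,\dots,x_m^j$ and barycenter $b_j$. Its diameter is at most two. Define $s_j>0$ by $s_j^2=2^{j+12}\varepsilon_{2^j}^2/\gamma$. Monotonicity gives
$$
\sum_{j\ge0}2^j\varepsilon_{2^j}^2\le2\sum_{n\ge1}\varepsilon_n^2,
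$$
so $\sum_js_j^2\le1$.

Give $X=\prod_jX_j$ the metric $d^2=\sum_js_j^2d_j^2$. This space is compact, because the factors are compact and their scaled diameters are square summable. It is CAT(0), and its geodesics are taken coordinatewise. The points $x_i=(x_i^j)_j$ have barycenter $(b_j)_j$ and variance at most one.

Under a coordinate projection, the preimage of a closed convex set is closed and convex. Hence the $j$th projection maps $H_k^n(A)$ into $H_k^n(\{x_1^j,\dots,x_m^j\})$. For $2^j\le n<2^{j+1}$, Theorem 3 gives
$$
(\delta_n^*)^2\ge s_j^2\,\frac{\gamma}{2^{j+12}}=\varepsilon_{2^j}^2\ge\varepsilon_n^2.
$$
This completes the proof. ∎

Theorems 2–4 answer the question of the introduction for barycenters.

**Corollary 1.** *Let $3\le k<m$, and let $\{\varepsilon_n\}$ be positive and nonincreasing. The following statements are equivalent:*

(i) *$\sum_n\varepsilon_n^2<\infty$.*

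(ii) *Some $m$ points in a compact CAT(0) space satisfy $\delta_n^*\ge\varepsilon_n$ for all $n\ge1$.*

(iii) *Some $m$ points in a complete CAT(0) space satisfy $\delta_n\ge\varepsilon_n$ for all $n\ge1$.*

*Proof.* Theorem 4 and a rescaling of the metric show that (i) implies (ii). Since $\delta_n\ge\delta_n^*$, (ii) implies (iii). Theorem 2 shows that (iii) implies (i). ∎

**Corollary 2.** *Let $3\le k<m$ and $n\ge1$. Take suprema over all complete CAT(0) spaces and all $m$ points with $\sigma\le1$. Then both*
$$
\sup\sum_{l\ge1}\delta_l^2\qquad\text{and}\qquad\sup\ n\delta_n^2
$$
*lie between $2^{-11}(1/k-1/m)$ and $5\cdot10^5(1/k-1/m)$. The same holds with $\delta^*$ in place of $\delta$.*

*Proof.* Use Theorems 2 and 3, the inequality $\delta_l^*\le\delta_l$, and the monotonicity of both sequences. ∎

**Remark 1.**

(i) Theorem 1 is sharp for $m\ge4$. For squared distances and a starting tuple in $A$, the coordinates of $z^t$ lie in $B_3^{2t}(A)$. By Corollary 1, the errors can therefore dominate any prescribed positive nonincreasing square summable sequence.

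(ii) Theorem 2 counts parallel rounds, and its graph grows with the required accuracy. One step of the algorithm in Theorem 1 uses fewer than $3m$ operations. So, for fixed $m$, square summability is also the exact criterion when operations are counted one at a time.

(iii) Taking $m=k+1$ in Theorem 3 shows that the barycenter of $k+1$ points cannot in general be reached by finitely many convex combinations of $k$ points. In particular, the three-point barycenter in (7) is an additional primitive. It cannot in general be replaced exactly by finitely many geodesic steps.

**Remark 2.** The lower bounds include $k=2$. Together with Sturm's estimate [4], they show that the worst value of $\delta_n^2/\sigma^2$ has order $1/n$ in that case too. We have not determined whether $\sum_n\delta_n^2$ is always finite when $k=2$. Our proof needs the fixed points of (7) to minimize an energy, and cycles of three or more projections have no such characterization in general [23]. The lower bounds also do not apply to methods that extend geodesics or solve the problem in coordinates. No constants have been optimized.

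## 4. Numerical Example

We illustrate (7) and the inequality (10) with an example that can be computed exactly. Let $X$ consist of four unit segments joined at a point $b$, and let $x_1,\dots,x_4$ be their tips. Assign $f_i=d^2(\cdot,x_i)$ to the edges of a cycle of length four.

Suppose that each $z_i$ lies on the $i$th segment, at the same distance $s$ from $b$. Then every $p_v$ equals $b$, and (7) reduces to
$$
s\longmapsto\frac{s+\lambda}{3(1+\lambda)}.
$$
At the unique fixed point,
$$
s_\lambda=\frac\lambda{2+3\lambda},\qquad d(r_i,b)=3s_\lambda,\qquad\inf\Phi_\lambda=\frac2{2+3\lambda},\qquad\beta(\lambda)=\frac3{2+3\lambda}.
$$

Table 1: Exact values at the fixed points of (7), with all $\alpha_e=1$.

| $\lambda$ | $s_\lambda$ | $\beta(\lambda)$ | Left side of (10) | Right side of (10) |
|---|---|---|---|---|
| $1$ | $1/5$ | $3/5$ | $9/25$ | $18/35$ |
| $1/2$ | $1/7$ | $6/7$ | $18/49$ | $36/77$ |
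| $1/4$ | $1/11$ | $12/11$ | $36/121$ | $72/209$ |
| $1/8$ | $1/19$ | $24/19$ | $72/361$ | $144/665$ |
| $1/16$ | $1/35$ | $48/35$ | $144/1225$ | $288/2345$ |

**Remark 3.** The ratio of the right side of (10) to the left side is $(4+6\lambda)/(4+3\lambda)$, which tends to one as $\lambda\to0$. Thus the factor $2$ in (10) cannot be reduced.
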